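\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Universal Meta-Regularization: Tight Bounds for Adapting to\\ Strong Convexity through the Learning Rate Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well gradient descent can adapt to unknown strong convexity when only its learning rate may be chosen.
We propose \emph{Universal Meta-Regularization}, a rule that obtains a scalar learning rate from a max-min problem.
With this rule, plain projected online gradient descent attains the optimal regret $O(\mu^{-1}\ln T)$ on $\mu$-strongly convex losses, for all $\mu>0$ simultaneously, and regret $O(\sqrt{T\ln T})$ on convex losses.
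We prove that the factor $\sqrt{\ln T}$ cannot be removed.
Already in the plane, every deterministic learning rate rule with regret at most $T^{1/3-\varepsilon}$ on strongly convex losses has regret $\Omega(\sqrt{\varepsilon T\ln T})$ on convex losses, although general online algorithms attain $O(\ln T)$ and $O(\sqrt T)$ together.
Furthermore, the learning rate must be allowed to increase: for every non-increasing rule, the product of the two regrets is $\Omega(T)$.
\end{abstract}

\section{Introduction}

The right learning rate for gradient descent depends on the curvature of the losses.
Convex losses call for a rate of order $1/\sqrt t$, which gives regret $O(\sqrt T)$ \cite{zinkevich}.
Strongly convex losses call for the much smaller rate $1/(\mu t)$, which gives regret $O(\mu^{-1}\ln T)$ \cite{hazan}.
The modulus $\mu$ is rarely known, and one gradient of each loss does not reveal it.
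An automatic choice of the learning rate should therefore work without it.

Two lines of work bear on this problem.
The first keeps the gradient descent update and designs its learning rate.
The Meta-Regularization of Xie, Jin, Lin and Zhang \cite{xie} is a general approach of this kind, and contains AdaGrad \cite{duchi} and WNGrad \cite{wu}.
It attains both regret bounds, but with different regularizers, and the regularizer for the logarithmic bound has a weight that depends on $\mu$.
The second line, universal online learning \cite{metagrad,maler,yang}, needs no knowledge of $\mu$.
However, it gives up the gradient descent update, and either combines several learners or predicts from a lifted space.

In this paper we ask whether the learning rate alone is enough.
The answer is summarized in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Class of methods & Regret on convex losses & Source\\
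\midrule
Gradient descent, non-increasing rates & $\Omega(T/\ln T)$ & Theorem~\ref{thm-mono}\\
Gradient descent, arbitrary rates & $\Theta(\sqrt{T\ln T})$ & Theorems~\ref{thm-upper} and \ref{thm-lower}\\
Arbitrary online algorithms & $\Theta(\sqrt T)$ & \cite{abernethy,maler}\\
\bottomrule
\end{tabular}
\caption{The best regret on convex losses that is compatible with $O(\ln T)$ regret on strongly convex losses, for deterministic methods on the Euclidean ball in dimension $d\ge2$.}
\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We construct a learning rate rule under which gradient descent satisfies a dimension-free second-order regret bound. To our knowledge, it is the first rule with optimal regret for every unknown $\mu>0$.
\item We prove a matching $\Omega(\sqrt{T\ln T})$ lower bound on convex losses. It covers all deterministic rules with nonnegative rates, including those that inspect the entire history and the current gradient. It thus separates gradient descent from general online algorithms.
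\item We show that non-increasing rates pay a polynomial price. In particular, no choice of the $\varphi$-divergence makes the monotone algorithms of \cite{xie} good for both classes of losses.
\end{itemize}

\section{Related Work}

AdaGrad \cite{duchi}, WNGrad \cite{wu} and Meta-Regularization \cite{xie} shrink the learning rate according to the sizes of the gradients.
The Barzilai--Borwein method \cite{bb} and Hyper-Gradient Descent \cite{baydin} also use their directions; see \cite{chu} for an analysis of hypergradient methods on a fixed smooth objective.
Increasing rates \cite{streeter12} and distance-dependent rates \cite{dog} have been used to adapt to an unknown distance to the solution.
The methods of \cite{bartlett,isotuning} interpolate between the convex and strongly convex cases, but they must be told the modulus of each loss.

MetaGrad \cite{metagrad} adapts to curvature by aggregating learners on surrogate losses indexed by a parameter $\eta$.
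Maler \cite{maler} attains $O(\sqrt T)$ and $O(\mu^{-1}\ln T)$ together, and both orders are minimax optimal \cite{abernethy}.
Cutkosky and Orabona \cite{cutkosky} avoid the ensemble by adding a weighted average of past predictions to a parameter-free learner, at the cost of extra logarithms.
Recently, Asgari \cite{asgari} and Yang et al.\ \cite{yang} used the change of variables $(\eta,u)\mapsto(\eta,\eta u)$ to compete with all $\eta$ in a single convex problem, and \cite{yang} obtains all the optimal orders in this way.
None of these methods is confined to moving along the current gradient.

Our construction borrows the max-min view of the learning rate from \cite{xie}, the surrogate loss from \cite{metagrad,maler,ufo}, the weighted average from \cite{cutkosky}, and the change of variables from \cite{asgari,yang}.
The new ingredient is a logarithmic term that couples the comparator to the current iterate, so that a gradient step suffices to control the potential.

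Lower bounds for gradient descent are known for non-increasing global rates, in comparison with per-coordinate rates \cite{streeter10}, and for scale-free mirror descent on unbounded domains \cite{orabona}.
Our proof for monotone rules uses the same tension between oscillation and slow movement as \cite{streeter10}.
Our general lower bound studies an extremal function over histories, in the spirit of the Burkholder method \cite{foster}.
Its logarithm has a different origin from the one in unconstrained learning \cite{streeter12}, which every algorithm must pay.

\section{Problem Formulation}

We write $\|\cdot\|$ for the Euclidean norm and set $\sign(0)=1$.
The domain $\X\subset\R^d$ is compact and convex with diameter $D$, and $\Pi_\X$ is the projection onto it.
At step $t$ the learner predicts $x_t\in\X$, suffers a convex loss $f_t(x_t)$, and receives $g_t\in\partial f_t(x_t)$ with $\|g_t\|\le G$.
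The regret is
\[
R(T)=\sum_{t=1}^T f_t(x_t)-\min_{u\in\X}\sum_{t=1}^T f_t(u).
\]
A loss $f$ is $\mu$-strongly convex if $f(u)\ge f(x)+\ip{g}{u-x}+\frac\mu2\|u-x\|^2$ for all $x,u\in\X$ and $g\in\partial f(x)$.

\begin{defn}[Learning rate rule]
A learning rate rule is a deterministic map from the observations $(x_s,f_s(x_s),g_s)_{s\le t}$ to a number $\alpha_t\ge0$. The predictions are
\begin{equation}\label{gd}
x_{t+1}=\Pi_\X(x_t-\alpha_tg_t).
\end{equation}
The rule is monotone if $\alpha_{t+1}\le\alpha_t$ always holds.
\end{defn}

For the lower bounds, $\X$ is the unit ball and $x_1=0$.
Given a rule, we denote by $B_T$ the supremum of $R(T)$ over all sequences of convex $2$-Lipschitz losses.
We denote by $K_T$ the supremum over those sequences whose losses are also $\frac15$-strongly convex.
The rule may depend on $T$ and on these constants, but it is not told which class it faces.

\section{Universal Meta-Regularization}

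We describe the rule for $G=D=1$.
In general one applies it to $x_t/D$ and $g_t/G$ and multiplies the resulting rate by $D/G$.

\subsection{The Max-min Problem}

Define
\begin{align*}
n_t&=2+\sum_{s<t}\|g_s\|^2,\qquad
\bar x_t=\frac1{n_t}\Big(2x_1+\sum_{s<t}\|g_s\|^2x_s\Big),\\
U_t(u)&=2\|x_1-u\|^2+\sum_{s<t}\|g_s\|^2\big(\|x_s-u\|^2+\|\bar x_s-u\|^2\big),\\
\Omega_t(\eta,u)&=\eta\sum_{s<t}\ip{g_s}{x_s-u}-20\eta^2U_t(u)+80\ln(2\eta).
\end{align*}
The variable $\eta\in(0,\frac12]$ plays the role of a hypothetical curvature.
The function $\Omega_t$ measures how badly the learner has done against $u$ under that hypothesis.
To each pair $(\eta,u)$ we attach the reference rate
\[
\hat\alpha_t(\eta,u)=\frac1{\eta n_t}+\eta\|\bar x_t-u\|^2,
\]
whose first term is the classical rate for curvature $\eta$.
With $\varphi(z)=z-1-\ln z$, we consider the problem
\begin{equation}\label{maxmin}
\max_{0<\eta\le1/2,\;u\in\X}\ \min_{\alpha>0}\quad
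\Omega_t(\eta,u)+\frac12\Big(\frac\eta\alpha\|x_t-u\|^2+\varphi\Big(\frac{\hat\alpha_t}{\alpha}\Big)+\ln(\eta\hat\alpha_t)\Big).
\end{equation}
As in \cite{xie}, the learning rate balances a proximal term against a regularizer built from $\varphi$.
Here, however, the regularizer is centered at the reference rate of the worst pair $(\eta,u)$, and this center can move in both directions.

\subsection{Update Rule}

Let
\[
H_t(\eta,u)=\frac1{n_t}+\eta^2\|\bar x_t-u\|^2+\eta^2\|x_t-u\|^2 .
\]
The large parenthesis in (\ref{maxmin}) equals $H_t/(\eta\alpha)+\ln(\eta\alpha)-1$, which is minimized at $\alpha=H_t/\eta$.
Hence (\ref{maxmin}) amounts to maximizing
\[
\Phi_t(\eta,u)=\Omega_t(\eta,u)+\tfrac12\ln H_t(\eta,u).
\]
A maximizer $(\eta_t,u_t)$ exists, because $\X$ is compact and $\Phi_t\to-\infty$ uniformly as $\eta\to0$.
The learning rate is
\begin{equation}\label{rate}
\alpha_t=\frac1{\eta_tn_t}+\eta_t\big(\|\bar x_t-u_t\|^2+\|x_t-u_t\|^2\big).
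\end{equation}

\section{Algorithm Design and Analysis}

\subsection{The Algorithm}

Algorithm~\ref{algo} collects the steps.
The points $u_t$ and $\bar x_t$ affect the predictions only through the number $\alpha_t$.

\begin{algorithm}[h]
\caption{GD with Universal Meta-Regularization}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $x_1\in\X$
\FOR{$t=1,2,\dots$}
\STATE Find a maximizer $(\eta_t,u_t)$ of $\Phi_t$ over $(0,\frac12]\times\X$, and set $\alpha_t$ by (\ref{rate});
\STATE Predict $x_t$ and observe $g_t\in\partial f_t(x_t)$;
\STATE Set $x_{t+1}=\Pi_\X(x_t-\alpha_tg_t)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The function $\Phi_t$ is determined by $O(d)$ stored numbers.
It is concave in $(\eta,\eta u)$, as shown in Appendix~\ref{app-upper}.
Line 2 is therefore a convex program in $d+1$ variables, which we assume to be solved exactly.
\end{remark}

\subsection{Logarithmic Regret Bounds}

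\begin{thm}\label{thm-upper}
Suppose that $\|g_t\|\le G$ for all $t$, and let $\Lambda=\ln\big(2+\sum_{t=1}^T\|g_t\|^2/G^2\big)$.
For every $T$ and every $u\in\X$, the sequence obtained from Algorithm~\ref{algo} satisfies
\[
\sum_{t=1}^T\ip{g_t}{x_t-u}\le150\sqrt{\Lambda\sum_{t=1}^T\|g_t\|^2\|x_t-u\|^2}+250\,GD\Lambda .
\]
\end{thm}

Since $\Lambda\le\ln(T+2)$, one rule covers the online, stochastic and full batch settings.

\begin{cor}\label{cor}
Algorithm~\ref{algo} has the following guarantees, where $T\ge2$ and $\hat x_T=\frac1T\sum_{t=1}^Tx_t$.
\begin{enumerate}
\item[(i)] For convex losses, $R(T)=O(GD\sqrt{T\ln T})$.
\item[(ii)] For $G$-Lipschitz $\mu$-strongly convex losses, $R(T)=O(G^2\mu^{-1}\ln T)$.
\item[(iii)] Let $F$ be convex, and let $g_t$ be a conditionally unbiased subgradient of $F$ at $x_t$ with $\|g_t\|\le G$. If $F(x)-F(x^*)\ge\lambda\|x-x^*\|^\nu$ on $\X$ for some $x^*\in\X$, $\lambda>0$ and $\nu\ge2$, then
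\[
\mathbb E F(\hat x_T)-F(x^*)=O\bigg(\Big(\frac{G^2\ln T}{\lambda^{2/\nu}T}\Big)^{\frac{\nu}{2(\nu-1)}}+\frac{GD\ln T}{T}\bigg).
\]
\item[(iv)] If $f_t=F$ is convex and $L$-smooth on $\R^d$ with a global minimizer $x^*\in\X$, then $F(\hat x_T)-F(x^*)\le C/T$, where $C$ depends only on $L$, $G$ and $D$.
\end{enumerate}
\end{cor}

The algorithm uses none of $T,\mu,\lambda,\nu,L$.
The proofs are in Appendix~\ref{app-upper}; we have not optimized the constants.

\begin{remark}
The bound $G$ is not needed for (i) and (ii).
Whenever $\|g_t\|$ exceeds the current guess, replace the guess by $2\|g_t\|$ and reset the statistics, with $x_t$ as the initial point.
This is still a learning rate rule, and the bounds of the phases sum geometrically.
\end{remark}

\begin{remark}
There is also a diagonal version.
On a box with side lengths $D_j$ and $|g_{t,j}|\le G_j$, run Algorithm~\ref{algo} in each coordinate.
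If the losses are strongly convex with coordinatewise moduli $\mu_j$, as in \cite{xie}, then summing Theorem~\ref{thm-upper} over $j$ gives $R(T)=O\big(\sum_j(G_j^2/\mu_j+G_jD_j)\ln T\big)$ with no $\mu_j$ known.
\end{remark}

\subsection{Lower Bounds}

\subsubsection{Monotonicity}

A $\varphi$-divergence centered at the previous learning rate always produces a monotone rule \cite{xie}.
This property alone prevents adaptation.

\begin{thm}\label{thm-mono}
For $d\ge1$ and $T\ge8$, every monotone rule satisfies $B_T(K_T+1)\ge T/128$.
\end{thm}

The proof is in Appendix~\ref{app-mono}.
The bound is tight up to a logarithm.
For $\sqrt T\le b\le T$, the standard analysis \cite{zinkevich,hazan} of $\alpha_t=\max\{5/t,1/b\}$ gives $B_T=O(b)$ and $K_T=O(T/b+\ln T)$.

\subsubsection{Arbitrary Learning Rates}

We now show that the convex bound in Corollary~\ref{cor} is optimal, even among rules that are allowed polynomial regret on strongly convex losses.

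\begin{thm}\label{thm-lower}
For every $\varepsilon\in(0,\frac16]$ there is $T_0$ with the following property.
If $d\ge2$ and $T\ge T_0$, then every learning rate rule with $K_T\le T^{1/3-\varepsilon}$ satisfies
\[
B_T\ge\frac1{200}\sqrt{\varepsilon T\ln T}.
\]
\end{thm}

We outline the argument here and give the complete proof in Appendix~\ref{app-lower}.

\begin{proof}[Proof sketch]
Fix a unit vector $e$.
Let $m(y)$ be the largest penalized regret against $ye$ over all histories that end with the $e$-coordinate of the iterate near zero.
The function $m$ is convex, and its slopes are $O(B_T)$ on the range of $y$ that we use.

Near the origin the rule must be slow, since oscillation there is costly on strongly convex losses.
The adversary can thus collect extra regret of order $T/B_T$ per unit of distance that the iterate advances towards $ye$.
Using almost tangential gradients, it can then carry the iterate around $ye$ without giving any regret back.
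A second rotation, around a slightly different center, returns the iterate to its starting region.
Comparing the two centers forces the slope of $m$ to grow, on average, by $\Omega(T/B_T)$ whenever $y$ is multiplied by $9$.
There are $\Omega(\varepsilon\ln T)$ such scales, so $B_T=\Omega(\varepsilon T\ln T/B_T)$.
\end{proof}

We do not know whether the exponent $1/3$ can be increased, or whether randomized rates help against an oblivious adversary.

\begin{remark}\label{rem-exp}
Universal algorithms also attain $O(d\ln T)$ regret on exp-concave losses.
No learning rate rule does: for $d=2$, square losses force regret at least $\sqrt T/6$ (Appendix~\ref{app-exp}).
\end{remark}

\newpage
\appendix

\section{Regret of Algorithm~\ref{algo}}\label{app-upper}

By rescaling, it suffices to prove Theorem~\ref{thm-upper} for $G=D=1$.
The main step is the following lemma.

\begin{lemma}\label{lem-step}
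For all $t$, $\eta\in(0,\frac12]$ and $u\in\X$,
\[
\Phi_{t+1}(\eta,u)\le\Phi_t(\eta_t,u_t)+3\|g_t\|^2/n_t .
\]
\end{lemma}

\begin{proof}
Write $x,\bar x,g,n,H$ for $x_t,\bar x_t,g_t,n_t,H_t$.
We regard all functions as functions of $p=(\eta,v)$ with $v=\eta u$.
The feasible set $\{(\eta,v):0<\eta\le\frac12,\ v\in\eta\X\}$ is convex.
Define two linear maps and one affine map by
\[
Ap=\eta x-v,\qquad \bar Ap=\eta\bar x-v,\qquad h(p)=\big(n^{-1/2},\bar Ap,Ap\big).
\]
Then $H(p)=\|h(p)\|^2\in[1/n,1]$ for feasible $p$.
Let $p_*=(\eta_t,\eta_tu_t)$ and $h_*=h(p_*)$.
Fix a feasible $p$ and put
\begin{gather*}
q=p-p_*,\qquad \tau=\eta/\eta_t,\qquad \sigma=\sqrt{n\|\bar Aq\|^2+(\tau-1)^2},\\
\omega=\min\{\sigma,\sigma^2\},\qquad \zeta=\|g\|\,\|h_*\|\le1 .
\end{gather*}

\emph{Step 1: the change of $h$.}
We have $Aq=\bar Aq+(\tau-1)(Ap_*-\bar Ap_*)$ and $\|Ap_*-\bar Ap_*\|^2\le2\|h_*\|^2$.
Since $n\|h_*\|^2\ge1$,
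\begin{equation}\label{a1}
\|h(p)-h_*\|^2\le3\|\bar Aq\|^2+4(\tau-1)^2\|h_*\|^2\le4\sigma^2\|h_*\|^2 .
\end{equation}
Thus $\zeta\le\|g\|\|h(p)\|+2\sigma$.
Squaring this when $\sigma\le1$, and using $\zeta\le1$ otherwise, we get
\begin{equation}\label{a2}
\zeta^2\le2\|g\|^2H(p)+8\omega .
\end{equation}

\emph{Step 2: optimality of $p_*$.}
The function $\Omega_t(p)$ is a linear function plus $-20Q(p)+80\ln(2\eta)$, where $Q(p)=\eta^2U_t(u)$ is a positive semidefinite quadratic form in $p$.
By Jensen's inequality and the definition of $\bar x$, we have $Q(q)\ge n\|\bar Aq\|^2$.
Expanding at $p_*$ gives
\[
\Omega_t(p)=\Omega_t(p_*)+\ip{\nabla\Omega_t(p_*)}{q}-20Q(q)-80(\tau-1-\ln\tau).
\]
Note that $\tau-1-\ln\tau\ge\frac14\min\{|\tau-1|,(\tau-1)^2\}$, and that $z\mapsto\min\{z,\sqrt z\}$ is subadditive.
So the last two terms sum to at most $-20\omega$.
The first-order condition at the maximizer $p_*$ is
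\[
\ip{\nabla\Omega_t(p_*)}{q}+\ell\le0,\qquad\text{where }\ \ell=\frac{\ip{h_*}{h(p)-h_*}}{\|h_*\|^2}.
\]
Moreover, $\Omega_{t+1}(p)=\Omega_t(p)+\ip{g}{Ap}-20\|g\|^2(H(p)-1/n)$ and $H(p)\ge1/n$.
Therefore
\begin{equation}\label{a3}
\Omega_{t+1}(p)\le\Omega_t(p_*)-\ell-20\omega+\ip{g}{Ap}-3\|g\|^2H(p)+3\|g\|^2/n .
\end{equation}

\emph{Step 3: the gradient step.}
By (\ref{rate}), $\eta\alpha_t=\tau\|h_*\|^2$.
Let
\[
h'=h(p)-\big(0,0,\tau\|h_*\|^2g\big)=\big(n^{-1/2},\ \eta(\bar x-u),\ \eta(x-\alpha_tg-u)\big).
\]
The projection does not increase the distance to $u$.
Convexity gives $\|\bar x_{t+1}-u\|^2\le\|\bar x-u\|^2+\|g\|^2\|x-u\|^2/n$.
Since $n_{t+1}\ge n$ and $\|h'\|^2\ge1/n$, it follows that
\begin{equation}\label{a4}
H_{t+1}(p)\le\|h'\|^2\big(1+\|g\|^2H(p)\big).
\end{equation}
Put $s=\|h'-h_*\|/\|h_*\|$. Then
\[
\ln\|h'\|\le\ln\|h_*\|+\frac{\ip{h_*}{h'-h_*}}{\|h_*\|^2}+\min\{s^2/2,\,2s\}.
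\]
The bound $s^2/2$ comes from $\ln z\le z-1$ at $z=\|h'\|^2/\|h_*\|^2$.
The bound $2s$ comes from $\ln(\|h'\|/\|h_*\|)\le s$ and the Cauchy--Schwarz inequality.

By (\ref{a1}) and $\tau\le1+\sigma$, we have $s\le2\sigma+\tau\zeta\le3\sigma+\zeta$.
If $\sigma\le1$, then $s^2/2\le9\sigma^2+\zeta^2$.
If $\sigma>1$, then $2s\le8\sigma$.
Together with (\ref{a4}), this yields
\begin{equation}\label{a5}
\tfrac12\ln H_{t+1}(p)\le\tfrac12\ln H(p_*)+\ell-\tau\ip{g}{Ap_*}+9\omega+\zeta^2+\tfrac12\|g\|^2H(p).
\end{equation}

\emph{Step 4: cancellation.}
We have $Ap-\tau Ap_*=\eta(u_t-u)=\bar Aq-(\tau-1)\bar Ap_*$.
By Cauchy--Schwarz, the norm of this vector is at most $\sigma(1/n+\|\bar Ap_*\|^2)^{1/2}\le\sigma\|h_*\|$.
Hence
\[
\ip{g}{Ap-\tau Ap_*}\le\sigma\zeta\le\omega+\zeta^2/4 .
\]
Adding (\ref{a3}) and (\ref{a5}), we obtain
\[
\Phi_{t+1}(p)\le\Phi_t(p_*)+\frac{3\|g\|^2}{n}+\frac54\Big(\zeta^2-2\|g\|^2H(p)-8\omega\Big).
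\]
The last term is nonpositive by (\ref{a2}).
\end{proof}

Inequality (\ref{a1}) does not use the optimality of $p_*$.
It shows that at any feasible base point, the second derivative of $\frac12\ln H_t$ along $q$ is at most $4\sigma^2$.
That of $\Omega_t$ is at most $-40\sigma^2$.
This proves that $\Phi_t$ is concave in $p$.

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
We have $\Phi_1\le0$, $n_{t+1}\le\frac32n_t$ and $\Lambda=\ln n_{T+1}$.
Thus
\[
\sum_{t=1}^T\frac{\|g_t\|^2}{n_t}\le\frac32\sum_{t=1}^T\frac{n_{t+1}-n_t}{n_{t+1}}\le\frac32\Lambda ,
\]
and Lemma~\ref{lem-step} gives $\Phi_{T+1}\le\frac92\Lambda$.
Since $H_{T+1}\ge1/n_{T+1}$, we conclude that $\Omega_{T+1}(\eta,u)\le5\Lambda$ for all feasible $(\eta,u)$.

Let $V=\sum_{t=1}^T\|g_t\|^2\|x_t-u\|^2$ and $W=V+2$.
The usual recursion for a weighted variance gives
\[
2\|x_1-u\|^2+V=n_{T+1}\|\bar x_{T+1}-u\|^2+\sum_{t=1}^T\frac{n_t}{n_{t+1}}\|g_t\|^2\|x_t-\bar x_t\|^2 .
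\]
Hence $\sum_t\|g_t\|^2\|x_t-\bar x_t\|^2\le\frac32W$.
Using $\|\bar x_t-u\|^2\le2\|x_t-u\|^2+2\|x_t-\bar x_t\|^2$, we get $U_{T+1}(u)\le6W$.
For $\frac12n_{T+1}^{-1/2}\le\eta\le\frac12$ we have $-80\ln(2\eta)\le40\Lambda$, so
\[
\sum_{t=1}^T\ip{g_t}{x_t-u}\le120\,\eta W+\frac{45\Lambda}{\eta}.
\]
Take $\eta=\min\{\frac12,\sqrt{3\Lambda/(8W)}\}$.
This choice is admissible, because $W\le n_{T+1}$ and $\frac38\Lambda\ge\frac38\ln2>\frac14$.
The right side is then at most $\max\{147\sqrt{\Lambda W},180\Lambda\}\le150\sqrt{\Lambda V}+250\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) is immediate.

For (ii), let $u$ be the best comparator and $Z=\sum_t\|x_t-u\|^2$. Then
\[
R(T)\le150G\sqrt{\Lambda Z}-\frac\mu2Z+250GD\Lambda\le\Big(\frac{150^2G^2}{2\mu}+250GD\Big)\Lambda .
\]
A $G$-Lipschitz $\mu$-strongly convex function on $\X$ exists only if $D\le4G/\mu$, so (ii) follows.

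For (iii), put $\Delta=\frac1T\mathbb E\sum_t(F(x_t)-F(x^*))$ and $c=\ln(T+2)/T$.
Taking expectations in Theorem~\ref{thm-upper} and applying Jensen's inequality gives
$\Delta\le150G\sqrt c\,(\Delta/\lambda)^{1/\nu}+250GDc$.
Hence
\[
\Delta\le\max\Big\{\big(300G\sqrt c\,\lambda^{-1/\nu}\big)^{\nu/(\nu-1)},\ 500GDc\Big\},
\]
and $\mathbb EF(\hat x_T)-F(x^*)\le\Delta$ by convexity.

For (iv), smoothness gives $\sum_t\|g_t\|^2\le2LR$, where $R=R(T)$.
So $R\le150D\sqrt{2LR\Lambda}+250GD\Lambda$ with $\Lambda\le\ln(2+2LR/G^2)$.
The resulting bound is sublinear in $R$ and does not involve $T$.
Thus $R\le C(L,G,D)$.
\end{proof}

\section{Monotone Rules}\label{app-mono}

Fix a rule and a horizon $T$.
A \emph{history} is a sequence $g_1,\dots,g_n$ of unit vectors, where $0\le n\le T$.
Giving these gradients to the rule, with all observed loss values equal to zero, produces iterates $x_1=0,x_2,\dots,x_{n+1}$.
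We call $x_{n+1}$ the \emph{endpoint} of the history.
The next lemma is used in both main lower bounds.

\begin{lemma}\label{lem-hist}
Every history satisfies
\[
\max_{\|u\|\le1}\sum_{t=1}^n\ip{g_t}{x_t-u}\le B_T
\qquad\text{and}\qquad
\sum_{t=1}^n\Big(\ip{g_t}{x_t}-\frac{\|x_t\|^2}{10}\Big)\le K_T .
\]
\end{lemma}

\begin{proof}
For the first bound, use $f_t(x)=\ip{g_t}{x-x_t}$ for $t\le n$ and $f_t=0$ afterwards.
For the second, use $f_t(x)=\ip{g_t}{x-x_t}+\frac1{10}\|x-x_t\|^2$ for $t\le n$ and $f_t(x)=\frac1{10}\|x\|^2$ afterwards, and compare with $u=0$.
Both sequences produce the given observations in the first $n$ steps.
In both cases the later steps contribute nonnegative regret.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-mono}]
We use gradients on one axis, so we may assume that $\X=[-1,1]$.
Play $g_t=\sign(x_t)$ for $n=\lfloor T/2\rfloor$ steps.
Lemma~\ref{lem-hist} gives $\sum_{t\le n}|x_t|\le2K_T$.
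Since $n-1\ge T/4$, some $i<n$ satisfies
\[
|x_i|+|x_{i+1}|\le\lambda:=16(K_T+1)/T .
\]
A history of length one shows that $B_T\ge1$, which proves the theorem if $\lambda\ge\frac14$.

Suppose that $\lambda<\frac14$.
Then $x_{i+1}$ is an interior point, so $\alpha_i=|x_{i+1}-x_i|\le\lambda$.
Keep only $g_1,\dots,g_i$, put $s=\sign(g_1+\dots+g_i)$, and append $k=\lceil1/(4\lambda)\rceil\le T/2$ gradients equal to $s$.
By monotonicity, the iterates in these $k$ steps satisfy $|x_t|\le k\lambda\le\frac12$.
Against $u=-s$, the first $i$ steps have nonnegative total regret, and each appended step has regret at least $\frac12$.
Hence $B_T\ge1/(8\lambda)=T/(128(K_T+1))$.
\end{proof}

\section{Arbitrary Rules}\label{app-lower}

In this section we prove Theorem~\ref{thm-lower}.
All gradients lie in one plane, so we may assume that $d=2$.
Let $e=(1,0)$, and let $J$ be the counterclockwise rotation by $\pi/2$.
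The \emph{abscissa} of a history is the first coordinate of its endpoint.
Set
\begin{gather*}
B=\tfrac1{200}\sqrt{\varepsilon T\ln T},\qquad K=T^{1/3-\varepsilon},\qquad \kappa=3B/T,\\
\xi=T^{-1/3-\varepsilon/2},\qquad I=\big[T^{-1/6-\varepsilon},\,T^{-1/6-\varepsilon/2}\big].
\end{gather*}
Suppose, for a contradiction, that $B_T\le B$ and $K_T\le K$.
Throughout, $T$ is sufficiently large in terms of $\varepsilon$ only.
In particular $B\ge\sqrt T$, and uniformly over $y\in I$,
\begin{equation}\label{scales}
K\le By,\qquad \xi^2\le\kappa y,\qquad y^2+\kappa=o(\xi),\qquad \xi=o(y),\qquad y=o(1).
\end{equation}

The \emph{score} of a history of length $n$ is the affine function
\[
P(y)=\sum_{t=1}^n\Big(\ip{g_t}{x_t-ye}-\frac{\|x_t\|^2}{10}-\kappa y\Big).
\]
Lemma~\ref{lem-hist} gives $P(0)\le K$ and $P(1)\le B-\kappa n$.
Hence $P(y)\le y(2B-\kappa n)$ for $y\in I$, and so
\begin{equation}\label{stop}
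\text{if $P(y)\ge0$ for some $y\in I$, then $n<T$.}
\end{equation}
Consequently, a procedure that appends gradients while keeping $P(y)\ge0$ never runs out of steps, and must reach its stopping condition.

For $y\in[0,1]$, define
\[
m(y)=\sup\big\{P(y):\ \text{the history has abscissa in }[-\xi,0]\big\}.
\]
As a supremum of affine functions, $m$ is convex.
The empty history gives $m\ge0$, and we have $m(0)\le K$ and $m(1)\le B$.
Let $m'$ denote the right derivative.
Comparison with the chords to $0$ and to $1$ shows that
\begin{equation}\label{slopes}
-B\le m'(y)\le2B\qquad(y\in I).
\end{equation}

The first lemma moves the iterate to either side of $ye$ at no cost in score.

\begin{lemma}[Rotation]\label{lem-rot}
Let $y\in I$ and $r\in[y/2,2y]$.
Suppose that a history has $P(y)\ge0$ and that its endpoint is at distance at least $r$ from $ye$.
Then it has an extension with abscissa in $[y-r,\,y-r+\xi]$ and an extension with abscissa in $[y+r-\xi,\,y+r]$, both with the same value $P(y)$ as the original history.
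\end{lemma}

\begin{proof}
Write $z_t=x_t-ye$ and $\rho_t=\|z_t\|$.
As long as $\rho_t\ge r-\xi/2$, append
\[
g_t=\frac{\delta_tz_t-\sqrt{1-\delta_t^2}\,Jz_t}{\rho_t},\qquad
\delta_t=\frac{\|x_t\|^2/10+\kappa y}{\rho_t}.
\]
In such a step $\rho_t\ge y/3$, so $\|x_t\|\le4\rho_t$ and
\begin{equation}\label{delta}
\delta_t\le\tfrac25\|x_t\|+3\kappa\le\tfrac12 .
\end{equation}
Thus $g_t$ is a unit vector.
Since $\ip{g_t}{z_t}=\delta_t\rho_t$, the value $P(y)$ does not change.
By (\ref{stop}), we reach an index $j$ with $\rho_j<r-\xi/2$.
Let $i<j$ be the last index of this procedure with $\rho_i\ge r$.

The points $x_{i+1},\dots,x_j$ have norm less than $3y<1$.
Hence the projection is inactive in the steps $i\le t<j$, and $z_{t+1}=z_t-\alpha_tg_t$ there.
Put $\beta_t=\arcsin\delta_t$.
In the frame $(z_t/\rho_t,Jz_t/\rho_t)$, we have
\[
z_{t+1}=(\rho_t-\alpha_t\sin\beta_t,\ \alpha_t\cos\beta_t).
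\]
So the segment $[z_t,z_{t+1}]$ lies on a line at distance $\rho_t\cos\beta_t$ from the origin.
Because $\alpha_t\ge0$, it sweeps a counterclockwise angle $\psi_t\in[0,\frac\pi2+\beta_t)$, and
\[
\rho_{t+1}\cos(\psi_t-\beta_t)=\rho_t\cos\beta_t .
\]
In particular $\rho_i\le r/\cos\beta_i<3y$.
Therefore $\|x_t\|\le4y$ for $i\le t<j$, and (\ref{delta}) gives $\delta_t\le\bar\delta:=2y+3\kappa$ in these steps.
By (\ref{scales}), $y\bar\delta=o(\xi)$.

The concavity of $\ln\cos$ yields
\[
\ln(\rho_t/\rho_{t+1})=\ln\cos(\psi_t-\beta_t)-\ln\cos(-\beta_t)\le\psi_t\tan\beta_t\le2\bar\delta\psi_t .
\]
Summing over $t$, we get
\[
\sum_{t=i}^{j-1}\psi_t\ge\frac1{2\bar\delta}\ln\frac r{r-\xi/2}\ge\frac{\xi}{8y\bar\delta}>3\pi .
\]
Since $\psi_i<\pi$, the polygonal path $z_{i+1},\dots,z_j$ makes a full turn, and so meets both horizontal half-axes.
Each of its segments stays at distance at least $(r-\xi/2)\sqrt{1-\bar\delta^2}\ge r-\xi$ from the origin, and each of its vertices has norm less than $r$.
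A segment that meets the positive half-axis therefore has a vertex with first coordinate in $[r-\xi,r]$.
Likewise, some vertex has first coordinate in $[-r,-r+\xi]$.
Stopping the history at these vertices gives the two extensions.
\end{proof}

The second lemma shows that leaving the origin is expensive for the learner.

\begin{lemma}[Extraction]\label{lem-ext}
For every $y\in I$ there is a history with abscissa at most $2\xi$ and $P(y)\ge m(y)+\xi/(25\kappa)$.
\end{lemma}

\begin{proof}
Start from a history with abscissa in $[-\xi,0]$ and $P(y)\ge\max\{0,m(y)-1\}$.
Write $x_t=(a_t,b_t)$ and $\delta=3\kappa$.
As long as $a_t<\xi$, append
\[
g_t=\big(-\delta,\ \sign(b_t)\sqrt{1-\delta^2}\big).
\]
The projection onto the disc multiplies by a factor $\lambda_t\in(0,1]$.
So $x_{t+1}=\lambda_tx_t-\alpha_t'g_t$ with $\alpha'_t=\lambda_t\alpha_t\ge0$.
The two coordinates of this identity give
\begin{equation}\label{coords}
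\min\{a_t,0\}\le a_{t+1}\le\max\{a_t,0\}+\delta\alpha'_t,\qquad
\alpha'_t\le2(|b_t|+|b_{t+1}|)\le4 .
\end{equation}
Thus $|a_t|\le\xi$ in every appended step.
By (\ref{scales}), such a step increases $P(y)$ by
\[
\delta(y-a_t)+\sqrt{1-\delta^2}\,|b_t|-\frac{a_t^2+b_t^2}{10}-\kappa y
\ \ge\ \kappa y-\xi^2+\frac{|b_t|}2\ \ge\ \frac{|b_t|}2 .
\]
By (\ref{stop}) the procedure stops.
By (\ref{coords}), the final abscissa lies in $[\xi,\xi+4\delta]\subset[\xi,2\xi]$.

Let $S$ be the sum of $|b_t|$ over the appended steps.
Again by (\ref{coords}), $\xi\le\delta\sum_t\alpha'_t\le2\delta(2S+1)$.
So the total increase of $P(y)$ is at least $S/2\ge\xi/(24\kappa)-\frac14$.
The claim follows because $\xi/\kappa\to\infty$.
\end{proof}

The third lemma uses two rotations to convert a surplus of score into a surplus of slope.

\begin{lemma}[Reflection]\label{lem-ref}
Let $[y/2,y]\subset I$, $\xi\le w\le y/4$ and $E\ge0$.
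Suppose that a history has abscissa at most $w$ and $P(y)\ge m(y)+Ew$.
Then there is a history with abscissa at most $2y$ whose score $\tilde P$ satisfies $\tilde P(y)\ge m(y)$ and has slope at least $m'(y/2)+E/2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-rot} with $r=y-w$.
We obtain a history with $\tilde P(y)=P(y)$ and abscissa $a\in[2y-w-\xi,\,2y-w]$.
Let $y'=y-2w\in[y/2,y]$.
Then $a-y'\ge y\ge y'+\xi$.

We claim that $\tilde P(y')\le m(y')$.
This is clear if $\tilde P(y')<0$.
Otherwise, apply Lemma~\ref{lem-rot} at $y'$ with $r=y'+\xi$.
It gives a history with abscissa in $[-\xi,0]$ whose score at $y'$ equals $\tilde P(y')$, and the claim follows from the definition of $m$.

Consequently the slope of $\tilde P$ is
\[
\frac{\tilde P(y)-\tilde P(y')}{2w}\ge\frac{m(y)-m(y')}{2w}+\frac E2\ge m'(y/2)+\frac E2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
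Let $N=\lfloor\log_9T^{\varepsilon/2}\rfloor-1$, so that $N\ge\frac15\varepsilon\ln T$.
For $0\le k\le N+1$, put
\[
y_k=9^kT^{-1/6-\varepsilon}\in I,\qquad s_k=m'(y_k).
\]
By (\ref{slopes}), $-B\le s_0\le\dots\le s_{N+1}\le2B$.

For $1\le k\le N+1$, call a history \emph{$k$-good} if its abscissa is at most $2y_k$ and $P(y_k)\ge m(y_k)$.
Let $\theta_k$ be the supremum of the slopes of the scores of $k$-good histories, and let $\Delta_k=\theta_k-s_{k-1}$.
Such scores satisfy $P(y_k)\ge0$ and $P(1)\le B$.
Hence $\theta_k\le2B$ and $\Delta_k\le3B$.

Apply Lemma~\ref{lem-ext} at $y_k$, and then Lemma~\ref{lem-ref} with $w=2\xi$ and $E=1/(50\kappa)$.
This shows that $k$-good histories exist.
Since $m'(y_k/2)\ge s_{k-1}$, it also shows that
\begin{equation}\label{seed}
\Delta_k\ge\gamma:=\frac1{100\kappa}=\frac T{300B}.
\end{equation}

Next let $k\le N$, and consider a $k$-good history whose score has slope $\theta>s_{k+1}$.
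By the convexity of $m$,
\[
P(y_{k+1})-m(y_{k+1})\ge(\theta-s_{k+1})(y_{k+1}-y_k)=4(\theta-s_{k+1})\cdot2y_k .
\]
Apply Lemma~\ref{lem-ref} at $y_{k+1}$ with $w=2y_k\le y_{k+1}/4$ and $E=4(\theta-s_{k+1})$.
It gives $\theta_{k+1}\ge s_k+2(\theta-s_{k+1})$.
Taking the supremum over $\theta$, we obtain
\begin{equation}\label{amplify}
\Delta_{k+1}\ge2(\theta_k-s_{k+1})=2\Delta_k-2(s_{k+1}-s_{k-1}).
\end{equation}
If $\theta_k\le s_{k+1}$, then (\ref{amplify}) holds as well, because $\Delta_{k+1}>0$.

Combining (\ref{seed}) and (\ref{amplify}) gives $\Delta_{k+1}-\Delta_k\ge\gamma-2(s_{k+1}-s_{k-1})$.
Summing over $1\le k\le N$, we find
\[
N\gamma\le\Delta_{N+1}+2(s_{N+1}+s_N-s_1-s_0)\le15B .
\]
Therefore $B^2\ge NT/4500\ge\varepsilon T\ln T/150^2$, which contradicts the definition of $B$.
\end{proof}

\section{Exp-concave Losses}\label{app-exp}

We prove the claim in Remark~\ref{rem-exp}.
On the unit disc, let $u=e/2$, $z_t=x_t-u$ and $\delta=T^{-1/2}$.
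Take
\[
g_t=\frac{\delta z_t+\sqrt{1-\delta^2}\,Jz_t}{\|z_t\|},\qquad
f_t(x)=\frac14\big(2+\ip{g_t}{x-x_t}\big)^2 .
\]
These losses are $2$-Lipschitz and $\frac18$-exp-concave, and $\nabla f_t(x_t)=g_t$.
For any learning rate, $\|z_{t+1}\|\ge\sqrt{1-\delta^2}\,\|z_t\|$ if the projection is inactive, and $\|z_{t+1}\|\ge\frac12$ otherwise.
Hence $\|z_t\|\ge\frac12(1-1/T)^{(T-1)/2}\ge0.3$ for $t\le T$.
Since also $\|z_t\|\le\frac32$,
\[
f_t(x_t)-f_t(u)=\delta\|z_t\|-\frac{\delta^2\|z_t\|^2}4\ge\frac58\,\delta\|z_t\|\ge\frac\delta6 .
\]
Summing over $t$ gives $R(T)\ge\sqrt T/6$.

\end{document}
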